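# Approximate super nodes cannot be small: superpolynomial lower bounds for vertex sparsifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** A large network is often controlled by replacing a subnetwork with a super node that behaves in the same way at its $k$ boundary nodes. Exact super nodes can be very large, and it is natural to hope that a small error makes polynomial size possible. We show that this fails even for networks that only forward data over capacitated links. For a single stream in undirected networks, accuracy $1+\varepsilon$ requires size $(\varepsilon^2k)^{\Omega(1/\varepsilon^2)}$ in the worst case, provided that $\varepsilon\le 1/8$ and $\varepsilon^2k$ exceeds an absolute constant. For multiple streams in undirected networks, every fixed factor below 2 requires size $k^{\Omega(\log k)}$. For a single stream in directed acyclic networks, polynomial size forces a factor $k^{\Omega(1)}$. The bounds hold for cut and flow sparsifiers with arbitrary additional nodes, and for arbitrary data structures. The hard networks are built from hyperplane arrangements in Gaussian space.

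**Keywords** Network aggregation · Vertex sparsifier · Multicommodity flow · Distributed algorithm

## 1 Introduction

Systems that carry and process data streams are often too large for any one controller to know in full. A common remedy is aggregation. The manager of a subnetwork reports a short description of what the subnetwork can do at its boundary, and the rest of the system plans with that description.

Liu et al. (2009) built their control mechanism for stream processing networks on this idea. They gave rules that turn trees, series-parallel subgraphs and subgraphs attached by one link into equivalent *super nodes*. On general graphs they used aggregation as a heuristic, and found that its quality falls as the graph grows. This leaves a basic question. Can every subnetwork with $k$ boundary nodes, or *terminals*, be replaced by an approximately equivalent super node of size polynomial in $k$?

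Units that need several inputs simultaneously give a simple obstruction, which we record in Example 1. The difficult case is the one without joins and without shrinkage, where the network only forwards data. Super nodes for such networks are known as *vertex sparsifiers*. Cut sparsifiers preserve the throughput of a single stream, and flow sparsifiers preserve that of multiple streams. The approximation factor is called the *quality*.

Exact cut sparsifiers with $2^{2^k}$ nodes always exist (Hagerup et al. 1998), and $2^{\Omega(k)}$ nodes can be necessary (Khan et al. 2012; Krauthgamer and Rika 2013). Exact flow sparsifiers have no size bound in terms of $k$ (Krauthgamer and Mosenzon 2023). For undirected networks, quality $O(\log k/\log\log k)$ is possible using the terminals alone, but constant quality is not (Moitra 2009; Leighton and Moitra 2010; Charikar et al. 2010; Makarychev and Makarychev 2010).

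Less is known when both an error and additional nodes are allowed. Chuzhoy (2012) obtained constant quality with a size that depends on the total capacity at the terminals, when all capacities are at least 1. Andoni et al. (2014) constructed flow sparsifiers of quality $1+\varepsilon$ and size $\mathrm{poly}(k/\varepsilon)$ for networks in which no two nonterminals are adjacent, and asked whether any bound $f(k,\varepsilon)$ holds in general. Chen and Tan (2025) obtained size $\mathrm{poly}(k/\varepsilon)$ for cuts in planar networks. The closest lower bounds are those of Chen and Tan (2024, 2025), which concern sparsifiers obtained by contraction. To our knowledge, no lower bound superpolynomial in $k/\varepsilon$ was known for unrestricted sparsifiers.

We prove three such bounds. Each is a worst-case bound on the number of nodes of a super node, and also on the number of bits of any other description.

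- **A single stream, undirected links.** If $\varepsilon\le1/8$ and $\varepsilon^2k$ exceeds an absolute constant, quality $1+\varepsilon$ needs size $(\varepsilon^2k)^{\Omega(1/\varepsilon^2)}$. Thus no bound $f(\varepsilon)k^{O(1)}$ holds, and size $2^{\Omega(k)}$ is already needed for $\varepsilon$ of order $k^{-1/2}$.
- **Multiple streams, undirected links.** Every fixed quality below 2 needs size $k^{\Omega(\log k)}$.
- **A single stream, directed acyclic links.** For large $k$ and $2\le q\le k^{1/1000}$, quality $q$ needs size $\exp(\Omega(\log^2k/\log q))$.

The main construction cuts Gaussian space by many hyperplanes with nearly orthogonal normals. The cells are the nodes, and their common facets are links of low capacity. Each query asks for a flow in one direction. If the hyperplane perpendicular to that direction is present, it is a bottleneck. If it is absent, the flow meets every hyperplane at a shallow angle and passes. The network therefore stores one independent bit per direction.

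Several ingredients have precedents. Balcan and Harvey (2011) hid independent bits in the values of matroid rank functions. Vector fields as flows appear in Strang (1983), and direction-dependent cut costs arise in the homogenization of lattices (Chambolle and Kreutz 2023). Our choice of terminals is an instance of the soft covering argument of Wyner (1975). The interpolation in Lemma 4 is related to a formula of Ivanisvili et al. (2020). The directed construction uses translations along nearly orthogonal vectors, as do the induced matching constructions of Fischer et al. (2002) and Goel et al. (2012).

Section 2 gives the model, and Sect. 3 constructs the undirected networks. Sections 4 and 5 treat a single stream and multiple streams. Section 6 treats acyclic networks. Section 7 draws the consequences for distributed control, and Sect. 8 concludes.

## 2 Model

A *network* $G$ is a finite graph with nonnegative real link capacities and a set $K$ of $k$ terminals. We consider two types of queries.

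A *single-stream query* is a set $S\subseteq K$. Its value $V_G(S)$ is the maximum flow from $S$ to $K\setminus S$, which equals the minimum capacity of a cut between them.

A *multi-stream query*, for undirected $G$, is a set $H$ of pairs of distinct terminals. Its value $V_G(H)$ is the maximum total flow on paths whose two ends form a pair in $H$. All paths share the capacities, and they may pass through other terminals. A single-stream query is the special case in which $H$ consists of all pairs separated by $S$.

Fix a type of query and a number $q\ge1$. A *super node of quality $q$* for $G$ is a network $G'$ with the same terminals such that

$$V_G(Q)\le V_{G'}(Q)\le q\,V_G(Q)$$

for every query $Q$ of that type. Its other nodes and its capacities are arbitrary.

For single-stream queries this is the definition of a cut sparsifier. A flow sparsifier of quality $q$ routes every demand vector that $G$ routes, and every demand vector that it routes can be routed in $G$ after division by $q$. It is therefore a super node for multi-stream queries, and our undirected lower bounds apply to it.

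A *summary scheme of quality $q$* for a class of networks encodes each of them by a bit string of a fixed length. From the string and any query $Q$, a decoder must return a number in $[V_G(Q),qV_G(Q)]$. Computation time is not restricted.

*Example 1* (Joins) In the model of Liu et al. (2009), a unit consumes all its inputs simultaneously, and a query specifies the input rates. Let $k$ be even, and let $B$ be a family of $k/2$-subsets of the $k$ inputs. Each input feeds a unit that copies it. Each $a\in B$ has a unit that joins the inputs in $a$ and feeds a sink. All consumption rates, production rates and weights are 1, and the CPU budget is $k$.

Give rate 1 to the inputs in a $k/2$-subset $a$, and rate $\tau$ to the others. If $a\in B$, the throughput is at least 1. Otherwise every join has a slow input, and the throughput is at most $2^k\tau$. Taking $\tau$ small shows that a summary of any finite quality determines $B$. It thus needs $\binom{k}{k/2}$ bits.

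The networks in the rest of the paper have no joins. We derive all three bounds from the following counting lemma, in which $t_0$ is an absolute constant.

**Lemma 1** *Let $Q_1,\dots,Q_t$ be queries, and let $G_B$, $B\subseteq\{1,\dots,t\}$, be networks with common terminals. Suppose that*

$$V_{G_B}(Q_a)\le v\quad(a\in B),\qquad V_{G_B}(Q_a)\ge v'\quad(a\notin B),$$

*where $v'\le1$ and $v'-qv\ge g>0$. Then every summary scheme of quality $q$ for these networks uses at least $t$ bits. If $t\ge\max(1/g,t_0)$, some $G_B$ has no super node of quality $q$ with fewer than $t^{1/3}$ nodes.*

*Proof* The proof is given in Appendix A. □

## 3 Networks built from hyperplanes

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function on $\mathbb R$. Fix $0<\rho\le1/2$. For independent standard Gaussian vectors $Z,W\in\mathbb R^d$, put

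$$X=\rho Z+\sqrt{1-\rho^2}\,W.$$

For every unit vector $u$, Sheppard's classical formula gives

$$\mathbb E\big[\operatorname{sgn}\langle u,Z\rangle\operatorname{sgn}\langle u,X\rangle\big]=\frac2\pi\arcsin\rho\ \ge\ \frac{2\rho}{\pi}.\tag{1}$$

An *$\ell$-frame* is a list of $\ell$ orthonormal vectors. For a frame $b$, let $P_b$ be the orthogonal projection onto its span. We first need many frames that are nearly orthogonal to each other.

**Lemma 2** *There is an absolute constant $D_0$ with the following property. If $0<\delta<1$ and $\delta^2d\ge\max(4\ell,D_0)$, there is a family of at least $2e^{\delta^2d/30}$ $\ell$-frames in $\mathbb R^d$ such that $|P_bu|\le\delta$ whenever $b$ is one of the frames and $u$ belongs to another.*

*Proof* The proof is given in Appendix B. □

Terminals will correspond to values of $Z$, and other nodes to sets of values of $X$. Let $M_z$ be the law of $X$ given $Z=z$. For a measurable set $A$ and points $z_1,\dots,z_k$, define the measures

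$$\nu_A=\Pr(Z\in A,\ X\in\cdot\,),\qquad \hat\nu_A=\frac1k\sum_{i:\,z_i\in A}M_{z_i}.$$

The *error* of $A$ is the $L^1$ distance $\|\hat\nu_A-\nu_A\|$ between their densities. The next lemma shows that the number of points needed is exponential only in $\rho^2d$, whereas the number of frames is exponential in $\delta^2d$.

**Lemma 3** *Given finitely many lists of $r$ measurable sets each, there are points $z_1,\dots,z_k$ such that, for at least half of the lists, the errors of the sets in the list sum to at most*

$$2r\,e^{\rho^2d}/\sqrt k .$$

*The points can be chosen outside any given null set.*

*Proof* The proof is given in Appendix C. □

**Construction 1** (Undirected networks) The parameters are $k,\ell,d,\rho,\delta$, subject to the hypothesis of Lemma 2.

1. Take the frames of Lemma 2. A frame $a=(u_1,\dots,u_\ell)$ defines the orthants
$$A(a,s)=\{z:\ s_j\langle u_j,z\rangle>0\text{ for all }j\},\qquad s\in\{\pm1\}^\ell .$$
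2. Apply Lemma 3 to these lists of orthants, avoiding their boundaries. Keep $t\ge e^{\delta^2d/30}$ frames, numbered $1,\dots,t$, for which
$$\sum_s\|\hat\nu_{A(a,s)}-\nu_{A(a,s)}\|\le\zeta:=2^{\ell+1}e^{\rho^2d}/\sqrt k.\tag{2}$$
3. Terminal $i$ has *label* $s$ in frame $a$ if $z_i\in A(a,s)$. The query $Q_a$ consists of all pairs of terminals with opposite labels in frame $a$.
4. For $B\subseteq\{1,\dots,t\}$, cut $\mathbb R^d$ by the hyperplanes $u^\perp$, where $u$ ranges over the vectors of the frames in $B$. The nonterminals of $G_B$ are the resulting open cells.
5. Connect each terminal $i$ to each cell $C$ by an *access link* of capacity $M_{z_i}(C)/k$.
6. Connect any two cells that share a $(d-1)$-dimensional facet $f$ by an *internal link* of capacity $2\rho\delta\int_f\gamma$, where the integral is with respect to surface area.

The queries do not depend on $B$. The access links have total capacity 1. Since $\delta<1$, the hyperplanes are distinct, so each facet lies in exactly one of them. The internal links in any one hyperplane have total capacity

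$$2\rho\delta\,\varphi(0)\le\rho\delta.\tag{3}$$

Every path between terminals uses at least two access links, so no query has value above $1/2$. The central fact is that the query of an absent frame nearly attains this value, however many other frames are present.

**Lemma 4** *If $b\notin B$, then $V_{G_B}(Q_b)\ge1/2-\zeta$.*

*Proof* Write $b=(u_1,\dots,u_\ell)$, $x_j=\langle u_j,x\rangle$, $\nu_s=\nu_{A(b,s)}$ and $\hat\nu_s=\hat\nu_{A(b,s)}$. Put

$$\psi(y)=2\Phi\Big(\frac{\rho y}{\sqrt{1-\rho^2}}\Big)-1 .$$

Given $X=x$, the signs of $\langle u_j,Z\rangle$ are independent with means $\psi(x_j)$. Hence $\nu_s$ has density $2^{-\ell}p_s\gamma$, where

$$p_s(x)=\prod_{j=1}^{\ell}\big(1+s_j\psi(x_j)\big).$$

The function $\psi$ is odd, and $|\psi|<1$. Since $\rho\le1/2$, we also have $0\le\psi'\le\sqrt{2/\pi}\,\rho/\sqrt{1-\rho^2}\le\rho$. Define

$$h(y)=\frac1{\varphi(y)}\int_y^\infty\psi(w)\varphi(w)\,dw .$$

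Then $h$ is even and $yh(y)-h'(y)=\psi(y)$. For $y\ge0$ the integral lies between 0 and $\rho\int_y^\infty w\varphi(w)\,dw=\rho\varphi(y)$. Thus $0\le h\le\rho$ everywhere.

*The vector fields.* For each $s$, let

$$F_s(x)=\int_{-1}^1\sum_{j=1}^{\ell}s_j\,h(x_j)\prod_{l\ne j}\big(1+\tau s_l\psi(x_l)\big)\,u_j\ d\tau .$$

This field is smooth and bounded, and $F_{-s}=-F_s$. The identity for $h$ gives

$$-\frac{\operatorname{div}(\gamma F_s)}{\gamma}=\langle x,F_s\rangle-\operatorname{div}F_s=\int_{-1}^1\frac{\partial}{\partial\tau}\prod_l\big(1+\tau s_l\psi(x_l)\big)\,d\tau=p_s-p_{-s}.\tag{4}$$

We claim that, for every $x$ and every unit vector $u$,

$$2^{-\ell}\sum_s|\langle F_s(x),u\rangle|\le\pi\rho\,|P_bu|.\tag{5}$$

Fix $x$ and $\tau\in(-1,1)$. Draw $s$ with probability $2^{-\ell}\prod_l(1+\tau s_l\psi(x_l))$, and put

$$\xi_j=\frac{s_j}{1+\tau s_j\psi(x_j)} .$$

These variables are independent. They have mean zero and variance $1/(1-\tau^2\psi(x_j)^2)\le1/(1-\tau^2)$. Therefore

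$$
\begin{aligned}
2^{-\ell}\sum_s\Big|\sum_js_jh(x_j)\langle u_j,u\rangle\prod_{l\ne j}\big(1+\tau s_l\psi(x_l)\big)\Big|
&=\mathbb E\Big|\sum_jh(x_j)\langle u_j,u\rangle\,\xi_j\Big|\\
&\le\frac{\rho\,|P_bu|}{\sqrt{1-\tau^2}} .
\end{aligned}
$$

Integrating over $\tau$ proves (5).

*The flow.* Choose one representative $s$ of each pair $\{s,-s\}$, and define a stream for it. At each cell $C$, the amount $\nu_s(C)$ enters and the amount $\nu_{-s}(C)$ leaves. Across a facet $f$, in the direction of a unit normal $u$, the stream carries the signed amount

$$-2^{-\ell}\int_f\langle F_s,u\rangle\,\gamma .$$

Apply the divergence theorem to the intersection of $C$ with a ball, and let the radius grow. The term from the sphere vanishes because $F_s$ is bounded. By (4), the net outflow from $C$ on internal links is $\nu_s(C)-\nu_{-s}(C)$. So the stream is conserved at every cell. Its value is $2^{-\ell}$, and the $2^{\ell-1}$ streams have total value $1/2$.

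Since $b\notin B$, every facet normal satisfies $|P_bu|\le\delta$. By (5) and $F_{-s}=-F_s$, the total load on the link of $f$ is at most $\frac\pi2\rho\delta\int_f\gamma$. This is within its capacity.

*The access links.* Decompose the streams into paths and discard cycles. The access links between $C$ and the terminals with label $s$ have total capacity $\hat\nu_s(C)$, and the paths need $\nu_s(C)$ from them. By (2), deleting flow of total value at most

$$\sum_s\sum_C|\nu_s(C)-\hat\nu_s(C)|\le\zeta$$

removes every excess. The remaining paths can then be divided among the individual access links. Each of them connects two terminals with opposite labels. □

## 4 The single stream case

We first take $\ell=1$. Frame $a$ is then one vector $u_a$, and $Q_a$ is the single-stream query $S_a=\{i:\langle u_a,z_i\rangle>0\}$.

**Lemma 5** *If $\ell=1$ and $a\in B$, then $V_{G_B}(S_a)\le\frac12-\frac\rho\pi+\rho\delta+\zeta$.*

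*Proof* The hyperplane $u_a^\perp$ is present, so every cell lies on one side of it. Consider the cut whose source side consists of $S_a$ and the cells on which $\langle u_a,x\rangle>0$. Its internal links are those in $u_a^\perp$, and they contribute at most $\rho\delta$ by (3). By (2) and (1), its access links contribute at most

$$\Pr\big(\operatorname{sgn}\langle u_a,Z\rangle\ne\operatorname{sgn}\langle u_a,X\rangle\big)+\zeta\le\frac12-\frac\rho\pi+\zeta .$$

□

**Theorem 1** *There are absolute constants $c>0$ and $C_0>1$ such that the following holds for $0<\varepsilon\le1/8$ and $k\ge C_0/\varepsilon^2$. Some undirected network with $k$ terminals has no single-stream super node of quality $1+\varepsilon$ with fewer than*

$$(\varepsilon^2k)^{c/\varepsilon^2}$$

*nodes. Every single-stream summary scheme of that quality for undirected networks with $k$ terminals needs at least this many bits.*

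*Proof* Use Construction 1 with

$$\ell=1,\qquad\rho=4\varepsilon,\qquad\delta=\frac1{10},\qquad d=\Big\lfloor\frac{\ln(\varepsilon\sqrt k/100)}{16\varepsilon^2}\Big\rfloor .$$

If $C_0$ is large enough, then $d\ge\ln(\varepsilon^2k)/(64\varepsilon^2)\ge\ln C_0$, and the hypothesis of Lemma 2 holds. The choice of $d$ gives $\zeta\le0.04\varepsilon$.

By Lemmas 5 and 4, we may take

$$v=\tfrac12-0.8\varepsilon,\qquad v'=\tfrac12-0.04\varepsilon$$

in Lemma 1. Since $(1+\varepsilon)v\le\frac12-0.3\varepsilon$, we may take $g=\varepsilon/4$. The number of queries satisfies

$$t\ge e^{d/3000}\ge(\varepsilon^2k)^{1/(192000\,\varepsilon^2)} .$$

For large $C_0$ this exceeds $\max(4/\varepsilon,t_0)$, uniformly in $\varepsilon$. Lemma 1 gives both claims. □

**Corollary 1** *There are no function $f$ and constant $p$ such that, for all $\varepsilon>0$, every undirected network has a cut sparsifier of quality $1+\varepsilon$ with at most $f(\varepsilon)k^p$ nodes. Moreover, quality $1+\sqrt{C_0/k}$ requires $2^{\Omega(k)}$ nodes or bits in the worst case.*

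*Proof* For the first claim, fix $\varepsilon\le1/8$ with $c/\varepsilon^2>p$ and let $k$ grow. For the second, take $\varepsilon^2=C_0/k$. □

*Remark 1* A table of $2^{k-1}$ numbers answers all single-stream queries exactly. At accuracy of order $k^{-1/2}$, a summary can therefore save at most a constant factor in the exponent.

## 5 Multiple streams

For fixed $\varepsilon$, the bound of Theorem 1 is polynomial in $k$. The reason is that most of a single stream enters and leaves at the same cell, so only a fraction of order $\rho$ meets the bottleneck.

Different streams cannot be exchanged for one another in this way. When $\rho^2\ell$ is large, almost all flow must either cross the bottlenecks or make a detour through a third terminal. A detour doubles its use of access links.

**Lemma 6** *If $a\in B$, then*

$$V_{G_B}(Q_a)\le\frac14\Big(1+\frac{2\pi^2}{\rho^2\ell}+2\zeta+2\pi\delta\Big).$$

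*Proof* Write $a=(u_1,\dots,u_\ell)$, and let $y(x)$ be the vector of signs of the $\langle u_j,x\rangle$. Since $a\in B$, it has a constant value $y(C)$ on each cell $C$. Put $\Lambda=\rho\ell/\pi$. Call the access link $(i,C)$ *bad* if $\langle y(z_i),y(C)\rangle<\Lambda$, and *good* otherwise.

The variable $\langle y(Z),y(X)\rangle$ is a sum of $\ell$ independent signs. Its mean is at least $2\Lambda$ by (1). By Chebyshev's inequality and (2), the bad links have total capacity at most

$$\frac{\ell}{\Lambda^2}+\zeta=\frac{\pi^2}{\rho^2\ell}+\zeta .$$

Give length 1 to good access links and length 3 to bad ones. Give length $2/\Lambda$ to the internal links in $u_1^\perp,\dots,u_\ell^\perp$, and length 0 to all other links. By (3), the sum of capacity times length is at most

$$1+2\Big(\frac{\pi^2}{\rho^2\ell}+\zeta\Big)+\frac2\Lambda\,\ell\rho\delta=1+\frac{2\pi^2}{\rho^2\ell}+2\zeta+2\pi\delta .\tag{6}$$

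We claim that every simple path from a terminal with label $s$ to a terminal with label $-s$ has length at least 4. If it visits a third terminal, it uses at least four access links. If it uses exactly two access links and one is bad, they contribute at least 4.

In the remaining case, the path uses two good access links and otherwise only internal links. Then $\langle s,y(C)\rangle$ is at least $\Lambda$ at its first cell and at most $-\Lambda$ at its last. This quantity changes only when the path crosses one of the $u_j^\perp$, and then by 2. There are thus at least $\Lambda$ such crossings, and the length is at least $2+\Lambda\cdot2/\Lambda=4$.

Hence four times the value of any feasible flow is at most (6). □

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for every $0<\eta\le1$ and all $k\ge k_0(\eta)$. Some undirected network with $k$ terminals has no multi-stream super node of quality $2-\eta$, and hence no flow sparsifier of that quality, with fewer than*

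$$k^{\,c\eta^3\ln k}$$

*nodes. Every multi-stream summary scheme of that quality for undirected networks with $k$ terminals needs at least this many bits.*

*Proof* Put $L=\ln k$, and use Construction 1 with

$$\ell=\lfloor L/8\rfloor,\qquad\rho^2=\frac{200}{\eta\ell},\qquad\delta=\frac\eta{60},\qquad d=\Big\lfloor\frac L{8\rho^2}\Big\rfloor .$$

For large $k$ we have $\rho\le1/2$ and $d\ge\eta L^2/20000$, so the hypothesis of Lemma 2 holds. Also $\zeta\le2k^{-1/4}\le\eta/50$.

Since $2\pi^2/200+2/50+2\pi/60<1/4$, Lemmas 6 and 4 allow

$$v=\frac{1+\eta/4}{4},\qquad v'=\frac12-\frac\eta{50}.$$

We have $(2-\eta)v\le\frac12-\frac\eta8$, so we may take $g=\eta/10$. Finally, $\ln t\ge\delta^2d/30$, which is at least an absolute constant times $\eta^3L^2$. For large $k$, Lemma 1 gives both claims. □

## 6 Directed acyclic networks

In a directed network, a terminal with only outgoing or only incoming links cannot be used for a detour. This allows a much larger gap, even for a single stream.

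**Theorem 3** *There are absolute constants $c>0$ and $k_0$ such that the following holds for $k\ge k_0$ and $2\le q\le k^{1/1000}$. Some directed acyclic network with $k$ terminals, in which every path has at most three links, has no single-stream super node of quality $q$ with fewer than*

$$\exp\big(c\ln^2k/\ln q\big)$$

*nodes. Every single-stream summary scheme of quality $q$ for such networks needs at least this many bits.*

*Proof* Let $m=\lfloor k/2\rfloor$ and $L=\ln m$. Define positive parameters by

$$\theta^2=8\ln(8q),\qquad\sigma^2=\frac L{16},\qquad\rho=\frac\theta\sigma,\qquad d=\Big\lfloor\frac{L}{8\rho^2}\Big\rfloor=\Big\lfloor\frac{L^2}{1024\ln(8q)}\Big\rfloor .$$

For large $k$ we have $\rho\le1/2$, and hence $d\ge\lfloor L/2\rfloor$. Lemma 2, with $\ell=1$ and $\delta=1/4$, gives unit vectors $u_a$ with $|\langle u_a,u_b\rangle|\le1/4$ for $a\ne b$. Let

$$A_a=\{z:\ \sigma<\langle u_a,z\rangle\le2\sigma\}.$$

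These sets have a common Gaussian measure $p\ge\sigma\varphi(2\sigma)\ge m^{-1/8}$.

Apply Lemma 3, with $m$ points, to the lists $(A_a,-A_a)$. We keep $t\ge e^{d/480}$ vectors, numbered $1,\dots,t$, for which

$$\frac{\|\hat\nu_{A_a}-\nu_{A_a}\|+\|\hat\nu_{-A_a}-\nu_{-A_a}\|}{p}\le\frac{4m^{-3/8}}{m^{-1/8}}\le\frac1{8q}.\tag{7}$$

*The networks.* There are $m$ input terminals and $m$ output terminals, and one isolated terminal if $k$ is odd. Call a point $x$ *high for $a$* if $\langle u_a,x\rangle>\theta/2$, and *low for $a$* if $\langle u_a,x\rangle<-\theta/2$. Given $B\subseteq\{1,\dots,t\}$, partition $\mathbb R^d$ into cells according to whether a point is high, low or neither for each $a\in B$.

The network $G_B$ has a left copy and a right copy of every cell, and the following links.

- Input $i$ has a link of capacity $M_{z_i}(C)/(mp)$ to each left cell $C$.
- Each right cell $C'$ has a link of capacity $M_{z_i}(C')/(mp)$ to output $i$.
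- Left cell $C$ has a link of capacity 1 to right cell $C'$, unless $C$ is high and $C'$ is low for the same $a\in B$.

The query $S_a$ consists of the inputs $i$ with $z_i\in A_a$ and the outputs $i$ with $z_i\notin-A_a$. Outputs have no outgoing links and inputs have no incoming links. So its value is the maximum flow from the inputs with $z_i\in A_a$ to the outputs with $z_i\in-A_a$.

*Present vectors.* Let $a\in B$. Every path uses a left cell that is not high for $a$ or a right cell that is not low for $a$. If $Z\in A_a$, then $\rho\langle u_a,Z\rangle>\theta$. Hence

$$\Pr(X\text{ is not high for }a\mid Z\in A_a)\le1-\Phi(\theta/2)\le\tfrac12e^{-\theta^2/8}=\frac1{16q}.$$

The symmetric bound holds for $-A_a$. By (7), the links that connect the chosen inputs and outputs to these two sets of cells have total capacity at most $1/(4q)$. Thus $V_{G_B}(S_a)\le1/(4q)$.

*Absent vectors.* Let $b\notin B$. Let $Z'$ be the reflection of $Z$ in $u_b^\perp$, and put $X'=\rho Z'+\sqrt{1-\rho^2}\,W$. The pair $(Z',X')$ has the same law as $(Z,X)$, and $Z\in A_b$ exactly when $Z'\in-A_b$. On this event, for every $a\in B$,

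$$|\langle u_a,X-X'\rangle|=2\rho\,\langle u_b,Z\rangle\,|\langle u_a,u_b\rangle|\le\theta .$$

So $X$ is never high while $X'$ is low for the same $a\in B$, and the link between their cells exists.

Send the amount $\Pr(X\in C,\ X'\in C'\mid Z\in A_b)$ from left cell $C$ to right cell $C'$. This flow has value 1. It needs $\nu_{A_b}(C)/p$ from the chosen inputs at $C$, and delivers $\nu_{-A_b}(C')/p$ to the chosen outputs at $C'$. By (7), it becomes feasible after deleting flow of value at most $1/(8q)$. Thus $V_{G_B}(S_b)\ge7/8$.

Lemma 1 now applies with $v=1/(4q)$, $v'=7/8$ and $g=1/2$. Since $\ln(8q)\le4\ln q$, we have $\ln t\ge d/480=\Omega(\ln^2k/\ln q)$. □

*Remark 2* Theorem 3 shows that super nodes of polynomial size must have quality $k^{\Omega(1)}$ in the worst case. Conversely, quality $k^2$ needs only the terminals. Give the link from $i$ to $j$ a capacity equal to the maximum flow from $i$ to $j$ in $G$. The links leaving $S$ then have total capacity at least $V_G(S)$, by path decomposition, and each has capacity at most $V_G(S)$. The best quality attainable for directed networks at polynomial size is therefore $k^{\Theta(1)}$.

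## 7 Distributed solutions

Suppose that $G$ is part of a larger system and meets the remainder $E$ only at its terminals. The remainder contains a source and a sink, neither of which is a terminal. Its manager wants to know the maximum throughput between them in the whole system. In a *one-pass* mechanism, as in bottom-up aggregation, the manager of $G$ sends one message without knowing $E$.

**Corollary 2** *In a one-pass mechanism that estimates the throughput with quality $1+\varepsilon$ in undirected systems, or with quality $q$ in directed acyclic systems, the worst-case message length obeys the bound of Theorem 1 or Theorem 3, respectively, in the parameter range of that theorem.*

*Proof* For $S\subseteq K$, let $E$ connect the source to $S$ and connect $K\setminus S$ to the sink, by links of unlimited capacity. The throughput is $V_G(S)$. The same message must work for every $S$, so the mechanism is a summary scheme. □

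*Remark 3* Randomization saves at most a constant factor in these bounds, even if each query need only be answered correctly with probability $2/3$. Choose $B$ uniformly in Lemma 1. By Fano's inequality, the message carries a constant amount of information about each of the $t$ independent membership bits. Its length is therefore $\Omega(t)$.

*Remark 4* Interaction removes the obstacle. Let $V_E(S)$ be the minimum capacity of a cut in $E$ that separates the source and $S$ from the sink and $K\setminus S$. The throughput is $\min_S\,[V_G(S)+V_E(S)]$. Both terms are submodular, being partial minima of cut functions. A submodular function on $k$ elements can be minimized with a number of evaluations polynomial in $k$ (Schrijver 2000). So polynomially many questions to the manager of $G$, each answered by one number, give the exact throughput. A single report can need $2^{\Omega(k)}$ bits for an error of order $k^{-1/2}$.

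## 8 Concluding remarks

We have shown that general networks have no accurate super nodes of polynomial size. The obstacle is present without joins or shrinkage, and it does not depend on how a super node is represented. A mechanism that is both accurate and economical on arbitrary topologies must let subnetworks respond to their surroundings.

The hard networks have very many nodes and very small capacities relative to the total at the terminals. The results are thus consistent with bounds that depend on this ratio, such as those of Chuzhoy (2012).

Two questions remain open. For a single stream in undirected networks, we do not know whether size $k^{O(1/\varepsilon^2)}$ suffices, which would match Theorem 1 for fixed $\varepsilon$. For multiple streams, we do not know whether some constant quality of at least 2 is possible at polynomial size.

## Appendix A: Proof of Lemma 1

On query $Q_a$, a decoder returns at most $qv$ if $a\in B$, and at least $v'>qv$ otherwise. The summary therefore determines $B$, and it needs $t$ bits.

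Now suppose that every $G_B$ has a super node $G'_B$ with at most $N$ nodes. Add isolated nodes and merge parallel links, so that each $G'_B$ is given by at most $N^2$ capacities on a common node set. Reduce every capacity above 1 to 1, and round all capacities down to multiples of $g/(2N^2)$. Call the result $G''_B$.

If $a\in B$, then $V_{G''_B}(Q_a)\le qv$. If $a\notin B$, then $G'_B$ carries a flow of value exactly $v'\le1$ on simple paths. This flow loads no link by more than 1, and the rounding removes at most $g/2$ of it. Hence $V_{G''_B}(Q_a)\ge v'-g/2>qv$.

So $G''_B$ determines $B$, and counting gives

$$N^2\log_2\big(1+2N^2/g\big)\ge t .$$

If $t\ge1/g$ and $N<t^{1/3}$, the left side is at most $t^{2/3}\log_2(1+2t^{5/3})$. This is less than $t$ once $t\ge t_0$. □

## Appendix B: Proof of Lemma 2

Put $D=\delta^2d$, $j=\lfloor D/8\rfloor$ and $T=\lceil2e^{D/30}\rceil$. Draw $T$ frames independently from the rotation-invariant distribution.

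If $u$ belongs to a frame other than $b$, then $|P_bu|^2$ has the beta distribution with parameters $\ell/2$ and $(d-\ell)/2$. Therefore

$$\mathbb E|P_bu|^{2j}=\prod_{i=0}^{j-1}\frac{\ell+2i}{d+2i}\le\Big(\frac{\ell+2j}{d}\Big)^j\le\Big(\frac{\delta^2}{2}\Big)^j .$$

Markov's inequality gives $\Pr(|P_bu|>\delta)\le2^{-j}$. The probability that this happens for some $b$ and $u$ is at most

$$T^2\ell\,2^{-j}\le9e^{D/15}\cdot\frac D4\cdot2^{1-D/8}.$$

Since $(\ln2)/8>1/15$, this is less than 1 for all $D$ above an absolute constant. □

## Appendix C: Proof of Lemma 3

Let $\mu(z,x)\gamma(x)$ be the density of $M_z$. In dimension one,

$$\iint\mu(z,x)^2\varphi(z)\varphi(x)\,dz\,dx=\frac1{2\pi(1-\rho^2)}\iint\exp\Big(-\frac{(1+\rho^2)(z^2+x^2)-4\rho zx}{2(1-\rho^2)}\Big)\,dz\,dx .$$

The exponent is $-\frac12$ times a positive definite quadratic form of determinant 1. The expression therefore equals $1/(1-\rho^2)$. In dimension $d$ the integral factors over the coordinates, and equals $(1-\rho^2)^{-d}\le e^{2\rho^2d}$.

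Draw $z_1,\dots,z_k$ independently with density $\gamma$. At each $x$, the density of $\hat\nu_A$ relative to $\gamma$ is the average of the independent variables $\mathbf 1_A(z_i)\mu(z_i,x)$. Their mean is the density of $\nu_A$ relative to $\gamma$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat\nu_A-\nu_A\|\le\Big(\frac1k\iint\mu(z,x)^2\gamma(z)\gamma(x)\,dz\,dx\Big)^{1/2}\le\frac{e^{\rho^2d}}{\sqrt k}.$$

By Markov's inequality, each list satisfies the required bound with probability at least $1/2$. Hence, with positive probability, at least half of the lists satisfy it. The points avoid any given null set almost surely. □
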